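# Coordinatewise Gaussianization Tests beyond the Gaussian Approximation: Rademacher Multipliers under Symmetric Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Du, He and Yao (2025) test the independence of a $p$-vector and a $q$-vector by the largest of the $d=pq$ sample covariances between their normal scores. They recommend Rademacher multipliers on numerical grounds, and their theory requires $\log d\ll n^{1/8}$. We prove that, if both copulas are centrally symmetric, the recommended test has asymptotically correct size whenever $(\log d)\log^2(2M)=o(n/\log^2n)$. Here $M$ is the largest number of coordinates that are nearly collinear with a single coordinate. For Gaussian copulas with well-conditioned confounders and nondegenerate residuals, we prove the same for a conditional independence test with up to $n/2$ confounders and no sparsity, with $\log\log n$ in place of $\log n$. For bounded $M$, these ranges are within logarithmic factors of $\log d\asymp n$, where even a fixed small correlation between an unknown pair is undetectable. Every other sub-Gaussian multiplier fails when $\log d$ slightly exceeds $n^{1/2}$, even for independent coordinates. The proofs use no Gaussian approximation.

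## 1 Introduction

Consider $n$ independent copies of $(X,Y,Z)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^m$, with continuous but otherwise unknown margins. We study two null hypotheses:

- (Independence) $\mathbb H_0: X\perp\!\!\!\perp Y$.
- (Conditional independence) $\mathbb H_0': X\perp\!\!\!\perp Y\mid Z$.

Chang et al. (2025) replace each variable by its normal scores, take the largest of the $d=pq$ cross-covariances, and calibrate it by a multiplier bootstrap. They prove validity for $\log d\ll n^{1/8}$ under $\mathbb H_0$, and for $\log d\ll n^{1/10}$ under $\mathbb H_0'$ with sparse linear regressions, up to logarithmic factors. Their theory gives no reason to prefer Rademacher multipliers, but their simulations do. In their Example 1 with $n=50$ and $p=q=1600$, the sizes at the 5% level are 0.0%, 0.0% and 6.2% for the Gaussian, Mammen and Rademacher multipliers. There $\log d\approx0.3n$, far outside any Gaussian approximation.

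How large can the dimension really be, and what is special about Rademacher multipliers? Let $M$ be the largest number of coordinates nearly collinear with a single one; see (4.1). Our answers are as follows.

(a) If the copulas of $X$ and $Y$ are centrally symmetric, the Rademacher test of Chang et al. (2025), without modification, is valid when $(\log d)\log^2(2M)=o(n/\log^2n)$.

(b) Suppose that the copula is Gaussian, the $m\le n/2$ confounders are well conditioned, and the residual variances are bounded below. Then a partial correlation version is valid when $(\log d)\log^2(2M)=o\{n/(\log\log n)^2\}$. If $d\ge n$ and $m=o(n)$, it attains the exact detection boundary for a single correlated pair.

(c) For every other sub-Gaussian multiplier with mean zero and variance one, the size at any level below $1/2$ tends to zero in a model with independent coordinates and $\log d$ slightly above $n^{1/2}$.

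These tests are not exact randomization tests, because ranks do not commute with changes of sign. The natural argument compares them with an exact test on the latent data through a uniform error bound. For Gaussian copulas, Zhao (2026) shows that normal-score and latent sample correlations differ by at most $C(\log d+\log\log n)/n$. A standardized maximum can fluctuate on the scale $(\log d)^{-1/2}$, so this argument stops at $\log d\asymp n^{1/3}$.

We avoid uniform bounds. An integration by parts shows that few coordinates compete for the maximum. A second symmetry then randomizes the rank errors while leaving the exact test's statistics fixed. The competing coordinates therefore have rank errors of typical size, whereas a uniform bound would charge them the worst of $d$ errors.

The multiplier bootstrap for high-dimensional maxima was developed by Chernozhukov et al. (2013), Deng and Zhang (2020) and Chernozhukov et al. (2022). Recent rates are given by Lopes and Masini (2026) and, under a pairwise correlation gap, in arXiv:2612.39623. Gaussian approximation of maxima cannot in general go beyond $\log d\asymp n^{1/3}$ (Fang and Koike, 2021). Han et al. (2017) treat maxima of rank correlations under mutual independence.

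The exactness of sign changes under symmetry is classical (Hoeffding, 1952). Arlot et al. (2010) use it in high dimensions, and Canay et al. (2017) study approximate symmetry in fixed dimensions. For $\mathbb H_0$ a permutation test is exact, so the point of (a) is to explain the multiplier bootstrap. Permutations are not exact for $\mathbb H_0'$.

Several ingredients are borrowed. The integration by parts is a version of the overlap identity for spin glasses; see Chatterjee (2014). Rotating residuals before randomizing them follows Theil (1965) and Huh and Jhun (2001). Zhao (2026) also couples normalized score vectors with latent Gaussian vectors.

Section 2 recalls the Gaussianization, Section 3 defines the tests, and Section 4 states the results. The proofs are in Appendices A–E.

*Notation.* We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (or Frobenius) norm and inner product, and $\circ$ for the entrywise product. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$, so that $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$. A collection of vectors is *rotation invariant* if its law is unchanged when the same orthogonal matrix is applied to all of them. Throughout,
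$$n\ge16,\qquad L=\log(3d),\qquad \ell=\log\log n .$$
Positive constants $c,C$ may change from line to line and depend only on the constants $\gamma,K$ below. Standard concentration inequalities (Vershynin, 2018) are used freely.

## 2 Coordinatewise Gaussianization

Let $U_j=\Phi^{-1}\{F_{X,j}(X_j)\}$, where $F_{X,j}$ is the distribution function of $X_j$. Define $V_k$ from $Y_k$ and $W_l$ from $Z_l$ in the same way. Let $u_j,v_k,w_l\in\mathbb R^n$ be the unobserved samples of these standard normal variables.

Put $a_i=c_n\Phi^{-1}\{i/(n+1)\}$, with $c_n>0$ chosen so that $\sum_ia_i^2=n$. Then $c_n\to1$ and $n^{-1}\sum_ia_i^4\to3$. For $y\in\mathbb R^n$ with distinct entries, let $a(y)$ be the arrangement of $a_1,\dots,a_n$ in the same order as $y$. The vectors $a(u_j)$, $a(v_k)$ and $a(w_l)$ are observed, since they depend only on ranks. The factor $c_n$ affects none of the $p$-values below.

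## 3 Testing Procedures

Let $\varpi_1,\varpi_2,\dots$ be independent Rademacher variables, independent of the data. Let $D$ be the diagonal matrix of multipliers, of the required size, and let $\bar\varpi$ be the mean of its diagonal.

### 3.1 Testing for Independence

The statistic of Chang et al. (2025) and its multiplier version are
$$H_n=\frac1{\sqrt n}\max_{j,k}|\langle a(u_j),a(v_k)\rangle|,\qquad H_n^*=\frac1{\sqrt n}\max_{j,k}|\langle a(u_j),(D-\bar\varpi I)a(v_k)\rangle| .$$
Let $\hat p_{\rm ind}=\mathbb P(H_n^*\ge H_n\mid\text{data})$. Their test rejects exactly when $\hat p_{\rm ind}\le\alpha$.

### 3.2 Testing for Conditional Independence

Put $N=n-m$. Let $\hat B$ be an $n\times N$ matrix with orthonormal columns that are orthogonal to $a(w_1),\dots,a(w_m)$. It may be any measurable function of these vectors, for example the one given by a QR decomposition. With $0/0=0$, define
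$$\hat x_j=\frac{\hat B^\top a(u_j)}{|\hat B^\top a(u_j)|},\qquad \hat y_k=\frac{\hat B^\top a(v_k)}{|\hat B^\top a(v_k)|},$$
$$G_n=\sqrt N\max_{j,k}|\langle\hat x_j,\hat y_k\rangle|,\qquad G_n^*=\sqrt N\max_{j,k}|\langle\hat x_j,(D-\bar\varpi I)\hat y_k\rangle| .$$
When the $a(w_l)$ are linearly independent, $G_n/\sqrt N$ is the largest absolute sample partial correlation of the normal scores. We reject $\mathbb H_0'$ if $\hat p_{\rm cind}=\mathbb P(G_n^*\ge G_n\mid\text{data})\le\alpha$.

This differs from the linear-regression test of Chang et al. (2025) in using least squares residuals, which are normalized and rotated. For $m=0$ we take $\hat B=I$, so that $\hat p_{\rm cind}=\hat p_{\rm ind}$.

## 4 Theoretical Analysis

Let $R_X$ and $R_Y$ be the correlation matrices of $U$ and $V$. For the conditional test they are the conditional correlation matrices given $W$. Fix any $\gamma\in(0,1)$, such as $\gamma=0.01$, and define
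$$M=\max_{R\in\{R_X,R_Y\}}\ \max_j\ \#\{j':|R(j,j')|>1-\gamma\}.\tag{4.1}$$
Thus $1\le M\le d$, and $M=1$ if all off-diagonal correlations are at most $1-\gamma$ in absolute value. Strong common factors and singular correlation matrices are allowed.

### 4.1 Independence Test

**Condition 1.** $U$ has the same law as $-U$, and $V$ has the same law as $-V$.

This restricts only the copulas. It holds for all elliptical copulas, including the $t$-copulas, and for independent coordinates.

**Theorem 1.** *Let Condition 1 and $\mathbb H_0$ hold, and suppose that $\theta_n=(\log n)\sqrt{L/n}\le1$. Then*
$$\sup_{0<\alpha<1}|\mathbb P(\hat p_{\rm ind}\le\alpha)-\alpha|\le C\{\theta_n\log(2M/\theta_n)\}^{1/2}.$$
*In particular, the size tends to $\alpha$ if $L\log^2(2M)=o(n/\log^2n)$.*

The next result needs no symmetry. For $d\ge n$, it removes a factor $\log n$ from the signal strength required in Theorem 2 of Chang et al. (2025).

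**Theorem 2.** *Let the copula of $(X,Y)$ be arbitrary, let $d\ge n$, and fix $\delta>0$. If $\max_{j,k}|\mathbb E(U_jV_k)|\ge(1+\delta)\sqrt{6(\log d)/n}$, then $\hat p_{\rm ind}\to0$ in probability.*

### 4.2 Conditional Independence Test

**Condition 2.** $(U,V,W)$ is jointly normal and $m\le n/2$. For a constant $K\ge1$, the eigenvalues of ${\rm Cov}(W)$ lie in $[K^{-1},K]$, and all ${\rm Var}(U_j\mid W)$ and ${\rm Var}(V_k\mid W)$ are at least $K^{-1}$.

**Theorem 3.** *Let Condition 2 and $\mathbb H_0'$ hold, and suppose that $\theta_n'=\ell\sqrt{L/n}\le1$. Then*
$$\sup_{0<\alpha<1}|\mathbb P(\hat p_{\rm cind}\le\alpha)-\alpha|\le C\{\theta_n'\log(2M/\theta_n')\}^{1/2}.$$
*In particular, the size tends to $\alpha$ if $L\log^2(2M)=o(n/\ell^2)$.*

No sparsity is imposed on the regressions on $W$. By Theorems 1 and 3, the tests are valid when $\log d$ is of smaller order than the following quantities.

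| | Independence (Condition 1) | Conditional independence (Condition 2) |
|---|---|---|
| $M$ bounded | $n/\log^2n$ | $n/\ell^2$ |
| $M$ polynomial in $n$ | $n/\log^4n$ | $n/(\ell\log n)^2$ |
| $M$ unrestricted | $(n/\log^2n)^{1/3}$ | $(n/\ell^2)^{1/3}$ |

Let $r_{jk}$ be the partial correlation of $U_j$ and $V_k$ given $W$, and let $r_*=\max_{j,k}|r_{jk}|$.

**Theorem 4.** *Let $d\ge n$ and fix $\delta\in(0,1)$.*

*(i) Let Condition 2 hold and $L=o(n/\ell^2)$. If $r_*\ge(1+\delta)\sqrt{2(\log d)/N}$, then $\hat p_{\rm cind}\to0$ in probability.*

*(ii) Under $P_0$, let all coordinates be independent standard normal. Let $P_{jk}$ be the Gaussian law that differs from $P_0$ only in that ${\rm Corr}(X_j,Y_k)=r$. If $-n\log(1-r^2)\le(2-\delta)\log d$, then every test with level $\alpha$ under $P_0$ has power at most $\alpha+o(1)$ against some $P_{jk}$.*

The constant in (i) is therefore optimal when $m=o(n)$. By (ii), a fixed small correlation is undetectable once $\log d\ge cn$. For bounded $M$, Theorem 3 thus covers the whole range in which weak sparse dependence can be detected, up to the factor $(\log\log n)^2$.

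### 4.3 Other Multipliers

**Theorem 5.** *In Section 3.1, let the multipliers instead be i.i.d. from a fixed sub-Gaussian law with mean zero and variance one, other than the Rademacher law. Let $q=1$, let $X_1,\dots,X_p,Y_1$ be independent, and suppose that $n^{1/2}\ll\log p\le n^{1/2}\log n$. Then $\hat p_{\rm ind}\to1/2$ in probability. Hence the size tends to zero for every $\alpha<1/2$.*

This covers the Gaussian and Mammen multipliers, in a model where Theorem 1 applies with $M=1$. The cause is that fluctuations of $\varpi_i^2$ rescale all bootstrap coordinates together.

**Remark.** Chang et al. (2025) need no symmetry, and their sparse regression test allows $m\gg n$. Our theorems do not cover those cases. We do not claim that the logarithmic factors, the dependence on $M$, or the rates in Theorems 1 and 3 are optimal.

## A A Comparison Principle for Maxima

Let $\mathcal T_0$ and $\mathcal T_1$ be disjoint finite sets, which we call the two halves. They will index the observed and the bootstrap coordinates. For $t$ in their union, let $S_t,\hat S_t$ be random variables and let $g_t$ be random vectors. For $0<\beta'\le\beta$ and $h\in\{0,1\}$, define
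$$F_h(x)=\frac1\beta\log\sum_{t\in\mathcal T_h}e^{\beta x_t},\qquad F^{\beta'}(x)=\frac1{\beta'}\log\{e^{\beta'F_0(x)}+e^{\beta'F_1(x)}\}.$$
We abbreviate $F_h(S)$ to $F_h$. Put $\pi_t=e^{\beta(S_t-F_h)}$ for $t\in\mathcal T_h$, and let
$$T_h=\max_{t\in\mathcal T_h}\hat S_t,\qquad \Xi_h=\sum_{t\in\mathcal T_h}\pi_te^{\beta|\hat S_t-S_t|}.$$

**Proposition 1.** *Suppose that the following hold for an event $\mathcal E$ and numbers $\kappa>0$, $J\ge1$ and $\theta\in(0,1]$.*

*(a) On $\mathcal E$, for each $t$, at most $J$ indices $t'$ satisfy $|g_{t'}-g_t|<2\kappa$, and they all lie in the same half as $t$.*

*(b) $\mathbb E\sum_{t,t'}\partial_t\partial_{t'}\varphi(S)\langle g_t,g_{t'}\rangle\le\beta\theta$ for $\varphi=F_0$, for $\varphi=F_1$, and for every $\varphi=F^{\beta'}$ with $0<\beta'\le\beta$.*

*(c) $\mathbb E(1_{\mathcal E}\,\Xi_h)\le2$ for $h=0,1$.*

*Then, with $C_\kappa$ depending only on $\kappa$,*
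$$\mathbb P\{(T_1-T_0)(F_1-F_0)\le0\}\le\epsilon:=\mathbb P(\mathcal E^c)+C_\kappa\theta\log(2J/\theta).\tag{A.1}$$
*Suppose also that $T_0$ and $F_0$ are measurable for a $\sigma$-field $\mathcal D$, and that for some $\sigma$-field $\mathcal O\subset\mathcal D$,*

*(d) the law of $F_1$ given $\mathcal D$ equals the law of $F_0$ given $\mathcal O$.*

*Then $\hat p=\mathbb P(T_1\ge T_0\mid\mathcal D)$ satisfies $\sup_\alpha|\mathbb P(\hat p\le\alpha)-\alpha|\le2\sqrt\epsilon$.*

*Proof.* Define
$$\bar g_h=\sum_{t\in\mathcal T_h}\pi_tg_t,\qquad \mathcal V_h=\sum_{t\in\mathcal T_h}\pi_t|g_t-\bar g_h|^2,\qquad \nu_h=\frac{e^{\beta'F_h}}{e^{\beta'F_0}+e^{\beta'F_1}} .$$
The double sum in (b) equals $\beta\mathcal V_h$ for $\varphi=F_h$. For $\varphi=F^{\beta'}$ it equals
$$\beta(\nu_0\mathcal V_0+\nu_1\mathcal V_1)+\beta'\nu_0\nu_1|\bar g_0-\bar g_1|^2.\tag{A.2}$$
Let $\mathcal E'$ be the part of $\mathcal E$ on which $\mathcal V_h\le\kappa^2/8$ and $\Xi_h\le1/\theta$ for both $h$. By Markov's inequality, $\mathbb P(\mathcal E\setminus\mathcal E')\le(16\kappa^{-2}+4)\theta$.

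On $\mathcal E'$, the indices $t\in\mathcal T_h$ with $|g_t-\bar g_h|<\kappa/2$ have total weight at least $1/2$. By (a), there are at most $J$ of them. One of them, $t_h$, therefore has $\pi_{t_h}\ge1/(2J)$. Again by (a), $|g_{t_0}-g_{t_1}|\ge2\kappa$, so $|\bar g_0-\bar g_1|\ge\kappa$.

Now $e^{\beta T_h}\le e^{\beta F_h}\Xi_h$, while
$$T_h\ge S_{t_h}-|\hat S_{t_h}-S_{t_h}|\ge F_h-\beta^{-1}\log(2J)-\beta^{-1}\log(2J\Xi_h).$$
Hence $|T_h-F_h|\le\delta:=2\beta^{-1}\log(2J/\theta)$ on $\mathcal E'$.

On $\mathcal E'$, the event in (A.1) thus forces $|F_1-F_0|\le2\delta$. Take $\beta'=1/(2\delta)\le\beta$. Then $|F_1-F_0|\le2\delta$ implies $\nu_0\nu_1\ge1/6$. By (b) and (A.2),
$$\mathbb P(\mathcal E',\,|F_1-F_0|\le2\delta)\le\frac{6\beta\theta}{\beta'\kappa^2}=24\kappa^{-2}\theta\log(2J/\theta).$$
This proves (A.1).

Let $\upsilon$ be an independent uniform variable on $(0,1)$. By (d) and the randomized probability integral transform,
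$$p^\circ=\mathbb P(F_1>F_0\mid\mathcal D)+\upsilon\,\mathbb P(F_1=F_0\mid\mathcal D)$$
is uniform. By (A.1), $\mathbb E|\hat p-p^\circ|\le\epsilon$. So $\mathbb P(|\hat p-p^\circ|>\sqrt\epsilon)\le\sqrt\epsilon$, which gives the last claim. $\square$

In both applications, $\mathcal T_h=\{(s,j,k,h):s=\pm1,\ j\le p,\ k\le q\}$, and $\mathcal D$ is generated by all variables except the multipliers. Two indices are called *neighbours* if they lie in the same half and both $|R_X(j,j')|$ and $|R_Y(k,k')|$ exceed $1-\gamma$. Each index has at most $J=2M^2$ neighbours.

The bounds in Theorems 1 and 3 are trivial unless $\theta_n$, respectively $\theta_n'$, is below a small constant. In their proofs we may therefore assume that $n$ is large and $L/n$ is small.

## B Proofs of Theorems 1 and 2

Put $\Psi(x)=\Phi^{-1}\{1-x/(n+1)\}$. If $|y_i|$ is the $r$-th largest absolute entry of $y$, define the *signed score*
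$$\tilde a_i(y)=c_n\,{\rm sign}(y_i)\,\Psi\{(r+1)/2\}.$$
Unlike $a$, the map $\tilde a$ commutes with changes of sign of the entries. Also $|\tilde a(y)|_\infty\le C\sqrt{\log n}$ and $\sum_i\tilde a_i^4(y)\le Cn$.

We need two lemmas, which are proved in Appendix E.

**Lemma 1.** *Let the entries of $y$ have fixed, distinct, nonzero absolute values and independent Rademacher signs $s_i$. Let $z$ be fixed with $|z|_\infty\le C\sqrt{\log n}$. Then $\tilde\rho(y)=a(y)-\tilde a(y)$ satisfies*
$$\||\tilde\rho(y)|^2\|_{\psi_1}+\|\langle\tilde\rho(y),s\circ z\rangle\|_{\psi_1}\le C\log n .$$

**Lemma 2.** *Let $y\ne0$ be rotation invariant in $\mathbb R^n$. Put $\rho(y)=a(y)-\sqrt n\,y/|y|$ and $\eta(y)=|y|\rho(y)/\sqrt n$.*

*(i) $\||\rho(y)|\|_{\psi_2}\le C\sqrt\ell$.*

*(ii) If $\|(|y|-3\sqrt n)_+\|_{\psi_2}\le C$, then $\||\eta(y)|\|_{\psi_2}\le C\sqrt\ell$. If in addition $(y,z)$ is rotation invariant and $|z|\le2\sqrt n$, then $\|\langle\eta(y),z\rangle\|_{\psi_1}\le C\ell$.*

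### B.1 Proof of Theorem 1

By Condition 1 and $\mathbb H_0$, we may write $u_j=\sigma\circ u_j'$ and $v_k=\sigma'\circ v_k'$ for all $j,k$. Here $(u',v')$ is a copy of the latent sample, and $\sigma,\sigma'$ are independent uniform sign vectors, independent of $(u',v')$. Let $\mathcal O$ be generated by $(u',v')$, and put
$$\omega^0=\sigma\circ\sigma',\qquad\omega^1=\varpi\circ\omega^0 .$$
Given $\mathcal O$, the sign vectors $\sigma,\omega^0,\omega^1$ are independent and uniform.

For $t=(s,j,k,h)$, with zeroth matrix powers equal to $I$, define
$$S_t=\frac s{\sqrt n}\langle\tilde a(u_j),D^h\tilde a(v_k)\rangle,\qquad \hat S_t=\frac s{\sqrt n}\langle a(u_j),(D-\bar\varpi I)^ha(v_k)\rangle .$$
Then $T_0=H_n$ and $T_1=H_n^*$. Moreover, $S_t=\langle g_t,\omega\rangle$ with $\omega=(\omega^0,\omega^1)$. The vector $g_t\in\mathbb R^{2n}$ equals $sn^{-1/2}\tilde a(u_j')\circ\tilde a(v_k')$ in block $h$ and vanishes in the other block. It is $\mathcal O$-measurable, with $|g_t|\le C$ and $|g_t|_\infty\le Cn^{-1/2}\log n$.

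Given $\mathcal O$, the variables $F_0$ and $F_1$ are the same function of $\omega^0$ and $\omega^1$, and $\omega^1$ is independent of $\mathcal D$. This proves (d). We check (a)–(c) with $\beta=c\sqrt n/\log n$.

*Verification of (a).* Let $\xi$ be either $U_jV_k$, or $sU_jV_k-s'U_{j'}V_{k'}$ for two non-neighbours in the same half. Independence gives $\mathbb E\xi^2\ge\min(1,2\gamma)$ and $\mathbb E\xi^4\le144$. By the Paley–Zygmund inequality, there are constants $c_1,C_1$ such that, with probability at least $c_1$, we have $|\xi|\ge c_1$ and all normal variables in $\xi$ are bounded by $C_1$. Outside an event of probability $e^{-cn}$, at least $c_1n/2$ observations have this property.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the absolute values of each variable in $\xi$. Outside an event of probability $Ce^{-cn}$, every entry bounded by $C_1$ is within a prescribed small constant of its signed score. The empirical mean square of $\xi$, computed from the signed scores, is then at least a positive constant.

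These mean squares are $|g_t|^2$ and $|g_t-g_{t'}|^2$. Vectors from different halves are orthogonal. A union bound therefore gives (a) with a constant $\kappa>0$ and $\mathbb P(\mathcal E^c)\le Cd^2e^{-cn}\le Ce^{-cn/2}$.

*Verification of (b).* Condition on $\mathcal O$, and regard $\varphi(S)$ as a function $f$ of $\omega\in\mathbb R^{2n}$. Let $\mathcal V_{h,i}$ be the variance of the $i$-th entries of $(g_t)_{t\in\mathcal T_h}$ under the weights $\pi_t$. Let $\mathcal V_{*,i}$ be their variance over both halves under the weights $\nu_h\pi_t$. For $\varphi=F_h$ we have $\partial_i^2f=\beta\mathcal V_{h,i}$. For $\varphi=F^{\beta'}$,
$$\partial_i^2f=(\beta-\beta')(\nu_0\mathcal V_{0,i}+\nu_1\mathcal V_{1,i})+\beta'\mathcal V_{*,i}.$$

Each variance is a sum of fixed squared differences multiplied by products of two weights. Since $\beta|g_t|_\infty\le1$, moving $\omega_i$ within $[-1,1]$ changes every weight by a bounded factor. It therefore changes $\partial_i^2f$ by a bounded factor. Consequently,
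$$\mathbb E(\omega_i\partial_if)=\frac12\,\mathbb E\int_{-1}^1\partial_i^2f\,d\omega_i\ge c\,\mathbb E\,\partial_i^2f .$$
The double sum in (b) is $\sum_i\partial_i^2f$, and $\sum_i\omega_i\partial_if=\sum_t\partial_t\varphi(S)S_t\le\max_tS_t$. Since $\mathbb E\max_tS_t\le C\sqrt L$, (b) holds with $\theta=C\theta_n$.

*Verification of (c).* First condition on $(\mathcal O,\omega^0,\omega^1)$. This fixes $D$ and all $S_t$, while $\sigma$ remains uniform. We have
$$\begin{aligned}&\langle a(u_j),D^ha(v_k)\rangle-\langle\tilde a(u_j),D^h\tilde a(v_k)\rangle\\&\qquad=\langle\tilde\rho(u_j),D^h\tilde a(v_k)\rangle+\langle D^h\tilde a(u_j),\tilde\rho(v_k)\rangle+\langle\tilde\rho(u_j),D^h\tilde\rho(v_k)\rangle .\end{aligned}\tag{B.1}$$
The signs of $u_j$ are independent and uniform, and $D^h\tilde a(v_k)$ is their entrywise product with a fixed vector. The same is true with the roles reversed. By Lemma 1 and the Cauchy–Schwarz inequality, (B.1) has conditional $\psi_1$-norm at most $C\log n$.

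This bound persists if we condition only on $(\mathcal O,\omega^h)$. For $h=1$ there remains the centering term $\bar\varpi\hat S_{(s,j,k,0)}$. Given $(\mathcal O,\omega^1)$, we have $\|\bar\varpi\|_{\psi_2}\le C/\sqrt n$ and $\|S_{(s,j,k,0)}\|_{\psi_2}\le C$. Combine these bounds with $|\bar\varpi|\le1$ and (B.1) for $h=0$. For either $h$ we obtain
$$\|\hat S_t-S_t\|_{\psi_1}\le Cn^{-1/2}\log n\quad\text{given }(\mathcal O,\omega^h),\qquad t\in\mathcal T_h .$$
The weights $\pi_t$, $t\in\mathcal T_h$, are functions of $(\mathcal O,\omega^h)$ and sum to one. Hence (c) holds if the constant in $\beta$ is small enough. Proposition 1 completes the proof. $\square$

### B.2 Proof of Theorem 2

For each $(j,k)$, the empirical variance of the products $a_i(u_j)a_i(v_k)$ is at most $n^{-1}\sum_ia_i^4=3+o(1)$. Hoeffding's inequality gives
$$\hat p_{\rm ind}\le2d\exp\left\{-\frac{H_n^2}{6+o(1)}\right\}.$$
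Choose $(j,k)$ to maximize $|\mathbb E(U_jV_k)|$. By Lemma 2(i), $|a(u_j)-u_j|+|a(v_k)-v_k|=O_p(\sqrt\ell)$. Thus $H_n\ge\sqrt n|\mathbb E(U_jV_k)|-O_p(\sqrt\ell)$. Since $\ell=o(\log d)$, the result follows. $\square$

## C Proofs of Theorems 3 and 4

Let $\mathsf W=(w_1,\dots,w_m)$, and let $P$ be the projection onto its column space. Under Condition 2,
$$u_j=\mathsf W\alpha_j+\tau_j\varepsilon_j,\qquad v_k=\mathsf W\alpha_k'+\tau_k'\varepsilon_k' .$$
Here each $\varepsilon_j$ and $\varepsilon_k'$ is standard normal in $\mathbb R^n$, and the collection $(\varepsilon,\varepsilon')$ is independent of $\mathsf W$. Also $K^{-1/2}\le\tau_j,\tau_k'\le1$ and $|\alpha_j|^2,|\alpha_k'|^2\le K$.

By a singular value decomposition, we can choose an orthonormal basis $B=B(\mathsf W)$ of the range of $I-P$ such that $B^\top\hat B$ is symmetric and positive semidefinite. Put
$$\Delta=\hat B-B,\qquad e_j=B^\top\varepsilon_j,\qquad f_k=B^\top\varepsilon_k' .$$
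The matrix $(e,f)$ has $N$ independent Gaussian rows and is independent of $(\mathsf W,P\varepsilon,P\varepsilon')$.

Since $\hat B^\top a(w_l)=0$, we have $\hat B^\top w_l=-\hat B^\top\eta(w_l)$. It follows that $\hat B^\top a(u_j)$ is a positive multiple of $e_j+b_j$, where
$$b_j=\Delta^\top\varepsilon_j+\tau_j^{-1}\hat B^\top\{\eta(u_j)-\zeta_j\},\qquad\zeta_j=\sum_{l=1}^m\alpha_{j,l}\,\eta(w_l).\tag{C.1}$$
Likewise, $\hat B^\top a(v_k)$ is a positive multiple of $f_k+b_k'$. The next lemma is proved in Appendix E.

**Lemma 3.** *Let Condition 2 hold. Suppose that, conditionally on a $\sigma$-field, $(\mathsf W,P\varepsilon_j)$ keeps its original law and is independent of $(e_j,z)$. Suppose also that $(e_j,z)$ is conditionally rotation invariant in $\mathbb R^N$, with $0<|e_j|\le2\sqrt N$ and $|z|\le2\sqrt N$. Then, conditionally,*
$$\||b_j|\|_{\psi_2}\le C\sqrt\ell,\qquad\|\langle b_j,z\rangle\|_{\psi_1}\le C\ell .$$
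*The same holds with $(\varepsilon_k',f_k,b_k')$ in place of $(\varepsilon_j,e_j,b_j)$.*

### C.1 Proof of Theorem 3

Under $\mathbb H_0'$, the matrices $e$ and $f$ are independent. Put $x_j=e_j/|e_j|$ and $y_k=f_k/|f_k|$. For $t=(s,j,k,h)$, define
$$S_t=s\sqrt N\langle x_j,D^hy_k\rangle,\qquad\hat S_t=s\sqrt N\langle\hat x_j,(D-\bar\varpi I)^h\hat y_k\rangle .$$
Then $T_0=G_n$ and $T_1=G_n^*$. Property (d) holds with $\mathcal O$ generated by $e$ and the orbit of $f$ under changes of sign of its rows. We take $\beta=c\sqrt n/\ell$.

Write $e_j=\Gamma A_j$, where $\Gamma$ is a standard Gaussian matrix independent of $(f,D)$, and the unit vectors $A_j$ have Gram matrix $R_X$. Let $g_t$ be the gradient of $S_t$ in $\Gamma$. With $z_t=sD^hy_k$,
$$g_t=\frac{\sqrt N}{|e_j|}\{z_t-\langle x_j,z_t\rangle x_j\}A_j^\top .$$

*Verification of (a).* Let $\epsilon_0=\gamma/100$. Let $\mathcal E$ be the event that, for all indices, the quantities
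$$\frac{|e_j|}{\sqrt N}-1,\quad\frac{|f_k|}{\sqrt N}-1,\quad\langle x_j,D^hy_k\rangle,\quad\langle y_k,y_{k'}\rangle-R_Y(k,k'),\quad\langle y_k,Dy_{k'}\rangle$$
are at most $\epsilon_0$ in absolute value. Bernstein's inequality gives $\mathbb P(\mathcal E^c)\le Cd^2e^{-cn}\le Ce^{-cn/2}$.

On $\mathcal E$, we have $|g_t-z_tA_j^\top|\le3\epsilon_0$. For non-neighbours,
$$|\langle z_tA_j^\top,z_{t'}A_{j'}^\top\rangle|=|R_X(j,j')\langle z_t,z_{t'}\rangle|\le1-\gamma+\epsilon_0 .$$
Thus $|g_t-g_{t'}|\ge\sqrt{2(\gamma-\epsilon_0)}-6\epsilon_0\ge\sqrt\gamma$, and (a) holds with $\kappa=\sqrt\gamma/2$.

*Verification of (b).* As a function of $\Gamma$, the variable $S_t$ is homogeneous of degree zero and has Laplacian $-(N-1)S_t/|e_j|^2$. The Ornstein–Uhlenbeck generator applied to $\varphi(S)$ has mean zero. Hence
$$\mathbb E\sum_{t,t'}\partial_t\partial_{t'}\varphi(S)\langle g_t,g_{t'}\rangle=\mathbb E\sum_t\partial_t\varphi(S)\frac{(N-1)S_t}{|e_j|^2}\le\mathbb E\Big(\max_t|S_t|\,\max_j\frac N{|e_j|^2}\Big).$$
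The singular sets $\{e_j=0\}$ contribute no boundary term. They have codimension $N\ge8$, and the first and second derivatives grow only like $|e_j|^{-1}$ and $|e_j|^{-2}$.

Each $S_t$ has bounded $\psi_2$-norm, so $\mathbb E\max_tS_t^2\le CL$. For $i=\lfloor N/4\rfloor$, the inverse moments of a chi-squared variable give $\mathbb E(N/|e_j|^2)^i\le2^i$. So $\max_jN/|e_j|^2$ has $L^2$-norm at most $2p^{1/i}\le C$. By the Cauchy–Schwarz inequality, (b) holds with $\theta=C\theta_n'$.

*Verification of (c).* Fix $h$ and condition on the Gram matrix of the columns of $(e,D^hf)$. This fixes the weights $\pi_t$, $t\in\mathcal T_h$. It suffices to consider Gram matrices for which all column norms lie in $[\sqrt N/2,2\sqrt N]$.

Conditionally, $D$, $(\mathsf W,P\varepsilon,P\varepsilon')$ and $(e,D^hf)$ are independent. The first two keep their original laws, and the third is rotation invariant. The matrix $(D^he,f)=D^h(e,D^hf)$ has the same conditional law as the third. Lemma 3 therefore shows that
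$$Q=|b_j|^2+|b_k'|^2+|\langle b_j,e_j\rangle|+|\langle b_j,D^hf_k\rangle|+|\langle b_k',f_k\rangle|+|\langle b_k',D^he_j\rangle|$$
satisfies $\|Q\|_{\psi_1}\le C\ell$.

Adding $b_j$ and $b_k'$ changes each of $|e_j|^2$, $|f_k|^2$ and $\langle e_j,D^hf_k\rangle$ by at most $2Q$. Hence
$$|\langle\hat x_j,D^h\hat y_k\rangle-\langle x_j,D^hy_k\rangle|\le CQ/N .$$
This follows from the mean value theorem if $Q\le N/100$, and is trivial otherwise.

For $h=1$ we must also bound the centering term. We have
$$\sqrt N|\langle\hat x_j,\hat y_k\rangle|\le\sqrt N|\langle x_j,y_k\rangle|+C(|b_j|+|b_k'|).$$
Write $Dy_k=rx_j+\sqrt{1-r^2}\,x'$. Here $r$ is fixed, and given $x_j$ the vector $x'$ is uniform on the unit sphere of $x_j^\perp$. Then
$$\langle x_j,y_k\rangle=r\langle x_j,Dx_j\rangle+\sqrt{1-r^2}\,\langle Dx_j,x'\rangle .$$
The function $x\mapsto\langle x,Dx\rangle$ is 2-Lipschitz on the sphere and has mean $\bar\varpi$. Concentration on the sphere gives $\|\langle x_j,y_k\rangle\|_{\psi_2}\le C/\sqrt N$. Therefore $\|\bar\varpi\sqrt N\langle\hat x_j,\hat y_k\rangle\|_{\psi_1}\le C\sqrt{\ell/n}$.

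Altogether, $\|\hat S_t-S_t\|_{\psi_1}\le C\ell/\sqrt n$ conditionally, which gives (c). Proposition 1 completes the proof. $\square$

### C.2 Proof of Theorem 4

*(i)* Apply Lemma 3 given $|e_j|$ with $z=e_j$, and likewise for $f_k$. This gives $\max_j|b_j|^2+\max_k|b_k'|^2=O_p(\ell L)=o_p(n)$. So $|e_j+b_j|$ and $|f_k+b_k'|$ equal $\sqrt N\{1+o_p(1)\}$ uniformly.

Write $f_k=r_{jk}e_j+(1-r_{jk}^2)^{1/2}z_{jk}$, where $z_{jk}$ is standard normal and independent of $(e_j,b_j,D)$. Bernstein's inequality gives $\max_j|\langle e_j,De_j\rangle|=o_p(N)$. A Gaussian union bound then yields
$$\max_{j,k}|\langle e_j+b_j,Df_k\rangle|\le\{1+o_p(1)\}\sqrt{2N\log d}+o_p(Nr_*).$$
Decomposing $e_j$ along $f_k$ in the same way gives
$$\max_{j,k}|\langle e_j+b_j,Db_k'\rangle|=o_p(Nr_*)+O_p(\ell L).$$
Since $\ell L=o(\sqrt{NL})$, we obtain
$$G_n^*\le\{1+o_p(1)\}\sqrt{2\log d}+o_p(\sqrt Nr_*)+|\bar\varpi|G_n .$$
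For a pair attaining $r_*$, Lemma 3 gives $G_n\ge\sqrt Nr_*-O_p(\sqrt\ell)$. Hence $\mathbb E\hat p_{\rm cind}=\mathbb P(G_n^*\ge G_n)\to0$.

*(ii)* We use the standard truncated second moment argument. Let $\Lambda_{jk}$ be the likelihood ratio of the sample. Under $P_{jk}$, its logarithm has mean $-(n/2)\log(1-r^2)\le(1-\delta/2)\log d$ and variance $nr^2\le2\log d$. Thus $\tilde\Lambda_{jk}=\Lambda_{jk}1(\Lambda_{jk}\le d^{1-\delta/4})$ satisfies $\mathbb E_0\tilde\Lambda_{jk}\to1$.

Also $\mathbb E_0\tilde\Lambda_{jk}^2\le d^{1-\delta/4}$. For distinct pairs, $\mathbb E_0\tilde\Lambda_{jk}\tilde\Lambda_{j'k'}\le\mathbb E_0\Lambda_{jk}\Lambda_{j'k'}=1$. So $d^{-1}\sum_{j,k}\tilde\Lambda_{jk}\to1$ in $L^2$, and hence $d^{-1}\sum_{j,k}\Lambda_{jk}\to1$ in $L^1$. The average power is therefore at most $\alpha+o(1)$. $\square$

## D Proof of Theorem 5

In this proof constants may depend on the multiplier law, and $\Lambda$ denotes a fixed power of $\log n$ that may change from line to line. Inequalities between random variables hold with probability tending to one. Put
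$$\lambda=\sqrt{2\log p},\qquad\lambda'=n^{1/3},\qquad x_j=u_j/|u_j|,\qquad\rho_j=\rho(u_j).$$

Both $H_n$ and $H_n^*$ have the form
$$T=\max_j\big|\langle x_j,z\rangle+n^{-1/2}\langle\rho_j,z\rangle\big|,$$
with $z=a(v_1)$ and $z=(D-\bar\varpi I)a(v_1)$, respectively. Let $\xi=v_1$ in the first case and $\xi=Dv_1$ in the second. The entries of $\xi$ are independent and symmetric with unit variance, and $(z,\xi)$ is independent of the $u_j$. Moreover,
$$|z-\xi|\le\Lambda,\qquad|\xi|_\infty\le\log^2n,\qquad|z|/\sqrt n=1+O_p(n^{-1/2}).$$

*Step 1: the leading term.* Given $z$, the variables $\sqrt n\langle x_j,z/|z|\rangle$ are independent, with density proportional to $(1-x^2/n)^{(n-3)/2}$. Let $\mu_n$ be the point at which their two-sided tail probability is $1/p$.

For $x\asymp\lambda$, the logarithm of this tail is $-x^2/2+O(\Lambda)$, and the hazard rate is $x\{1+o(1)\}$. Hence $\mu_n=\lambda+O(\Lambda/\lambda)$, and
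$$A:=\max_j|\langle x_j,z\rangle|=\frac{|z|}{\sqrt n}\{\mu_n+O_p(1/\lambda)\},\qquad\lambda A\ge\lambda^2-\Lambda.\tag{D.1}$$

*Step 2: the rank errors.* Obtain $\xi'$ from $\xi$ by setting to zero all entries larger than $\log^2n$ in absolute value. Symmetry, the inequality $\cosh x\le e^{x^2/2}$ and Hoeffding's lemma give
$$\log\mathbb Ee^{\langle w,\xi'\rangle}\le\frac{|w|^2}2+(\log n)^8\sum_iw_i^4\qquad(w\in\mathbb R^n).$$

Apply this given $u_j$, with $w=\pm\lambda x_j\pm\lambda'\rho_j/\sqrt n$. By Lemma 2(i), we may restrict to $|\rho_j|^2\le\lambda^2\log n$ for all $j$. Since $\langle x_j,\rho_j\rangle=-|\rho_j|^2/(2\sqrt n)$ and $\sqrt nx_j=a(u_j)-\rho_j$,
$$|w|^2\le\lambda^2+2n^{-1/3}|\rho_j|^2,\qquad\sum_iw_i^4\le\frac{C\lambda^4}n+\frac{C\lambda'^4|\rho_j|^4}{n^2}\le\Lambda(1+n^{-1/6}|\rho_j|^2).$$

For large $n$, $\mathbb E\exp(2|\rho_j|^2/\log n)\le2$. Markov's inequality and a union bound over the $p=e^{\lambda^2/2}$ indices therefore give
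$$\lambda|\langle x_j,\xi\rangle|+\frac{\lambda'}{\sqrt n}|\langle\rho_j,\xi\rangle|+\frac{|\rho_j|^2}{\log n}\le\lambda^2+\Lambda\quad\text{for all }j .$$

To replace $\xi$ by $z$, note that
$$\lambda\max_j|\langle x_j,z-\xi\rangle|\le\frac{\Lambda\lambda^2}{\sqrt n},\qquad\frac{\lambda'}{\sqrt n}|\rho_j||z-\xi|\le1+\frac{|\rho_j|^2}{\log n},$$
and that $\lambda^2/\sqrt n\le2\log n$. Together with (D.1), this gives
$$n^{-1/2}|\langle\rho_j,z\rangle|\le\frac\lambda{\lambda'}\big(A-|\langle x_j,z\rangle|\big)+\frac\Lambda{\lambda'}\quad\text{for all }j .$$
Since $\lambda\le\lambda'$, it follows that $|T-A|\le\Lambda n^{-1/3}$.

*Step 3: conclusion.* Because $\log p\gg\sqrt n$, both $1/\lambda$ and $\Lambda n^{-1/3}$ are $o(\mu_n/\sqrt n)$. In the observed case $|z|=\sqrt n$. Therefore
$$\frac{\sqrt n(H_n^*-H_n)}{\mu_n}=|(D-\bar\varpi I)a(v_1)|-\sqrt n+o_p(1).$$

The law of the main term given the data does not depend on the data. By the central limit theorem, it converges to $\mathcal N\{0,\tfrac34{\rm Var}(\varpi_1^2)\}$. This variance is positive because the multiplier is not Rademacher. Hence $\hat p_{\rm ind}\to1/2$ in probability. $\square$

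## E Proofs of Lemmas 1–3

### E.1 Proof of Lemma 1

The bounded factor $c_n$ may be ignored. Label the entries by decreasing absolute value, and put $\Sigma_r=s_1+\dots+s_{r-1}$ and $x_r=(r+1)/2$. Among the first $r$ entries, exactly $x_r+s_r\Sigma_r/2$ have the sign $s_r$. The normal score of entry $r$ is therefore $s_r\Psi(x_r+s_r\Sigma_r/2)$. Hence $\tilde\rho_r=A_r+s_rB_r$, where
$$A_r=\frac{\Psi(x_r+\Sigma_r/2)-\Psi(x_r-\Sigma_r/2)}2,\qquad B_r=\frac{\Psi(x_r+\Sigma_r/2)+\Psi(x_r-\Sigma_r/2)}2-\Psi(x_r).$$
Both depend only on $s_1,\dots,s_{r-1}$, and both are bounded by $C\sqrt{\log n}$.

For $0<x\le3(n+1)/4$, the usual normal tail estimates give
$$|\Psi'(x)|\le C/x,\qquad|\Psi''(x)|\le Cx^{-2}\log^{-1/2}\{e(n+1)/x\}.$$
If $|\Sigma_r|\le r/2$, it follows that
$$A_r^2\le\frac{C\Sigma_r^2}{r^2},\qquad|B_r|\le\frac{C\Sigma_r^2}{r^2\log^{1/2}\{e(n+1)/(r+1)\}} .$$

The number of indices with $|\Sigma_r|>r/2$ is at least $x$ with probability at most $\sum_{r\ge x}2e^{-r/8}$. So this number has bounded $\psi_1$-norm. Since $\|\Sigma_r^2\|_{\psi_1}\le Cr$, the triangle inequality gives
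$$\Big\|\sum_rA_r^2\Big\|_{\psi_1}\le C\log n,\qquad\Big\|\sum_r|B_r|\Big\|_{\psi_1}\le C\sqrt{\log n}.$$
These bounds imply $\||\tilde\rho|^2\|_{\psi_1}\le C\log n$.

Finally,
$$\langle\tilde\rho,s\circ z\rangle=\sum_rs_rA_rz_r+\sum_rB_rz_r .$$
The second sum has $\psi_1$-norm at most $C\log n$. The first is a martingale sum $\mathcal M$ whose quadratic variation $\mathcal Q=\sum_rA_r^2z_r^2$ satisfies $\|\mathcal Q\|_{\psi_1}\le C\log^2n$. For real $x$ we have $\mathbb Ee^{2x\mathcal M-2x^2\mathcal Q}\le1$, and hence $\mathbb Ee^{x\mathcal M}\le(\mathbb Ee^{2x^2\mathcal Q})^{1/2}$. Taking $x=\pm c/\log n$ completes the proof. $\square$

### E.2 Proof of Lemma 2

*(i)* Only the direction of $y$ matters, so let $y$ be standard normal. By Corollary 6.14 of Bobkov and Ledoux (2019), the expected squared 2-Wasserstein distance between its empirical law and $\mathcal N(0,1)$ is at most $C\ell/n$.

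For the empirical law of the points $\Phi^{-1}\{i/(n+1)\}$, the squared distance is at most $C/n$. Indeed, $(\Phi^{-1})'(x)\le C/\min(x,1-x)$. So the interval $[(i-1)/n,i/n]$ contributes at most $Cn^{-1}\min(i,n+1-i)^{-2}$ to the integral of the squared difference of quantiles. For the two end intervals, this uses the integrability of $\log^2x$ at zero.

The triangle inequality gives $\mathbb E|y-a(y)/c_n|^2\le C\ell$. Normalizing both vectors gives $\mathbb E|\rho(y)|^2\le C\ell$.

By the rearrangement inequality, $|\rho(y)|$ is the distance from $\sqrt n\,y/|y|$ to the set of permutations of $(a_1,\dots,a_n)$. It is thus a $\sqrt n$-Lipschitz function of $y/|y|$, and concentration on the sphere proves (i).

*(ii)* Since $|\rho|\le2\sqrt n$, we have $|\eta|\le3|\rho|+2(|y|-3\sqrt n)_+$. This gives the first claim.

Put $x=y/|y|$ and $z'=z-\langle z,x\rangle x$. The identity $|a(y)|=\sqrt n$ implies $|\langle\eta,x\rangle|=|\eta||\rho|/(2\sqrt n)$. Hence
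$$|\langle\eta,z\rangle|\le|\eta||\rho|+|\langle\eta,z'\rangle| .$$
Given $y$ and $|z'|$, the direction of $z'$ is uniform in $x^\perp$. So the last term is $|\eta|$ times a variable with bounded $\psi_2$-norm. Both terms have $\psi_1$-norm at most $C\ell$. $\square$

### E.3 Proof of Lemma 3

*Step 1: $\||\zeta_j|\|_{\psi_2}\le C\sqrt\ell$.* Let $\zeta'$ be defined like $\zeta_j$, but from independent standard normal vectors $w_l'$. The map $\eta$ is odd, so Lemma 2 gives $\mathbb E|\zeta'|^2\le C|\alpha_j|^2\ell$. The increments of the Doob martingale of $|\zeta'|$ are bounded by $|\alpha_{j,l}|\{|\eta(w_l')|+\mathbb E|\eta(w_l')|\}$. Their conditional $\psi_2$-norms are at most $C|\alpha_{j,l}|\sqrt\ell$, and therefore $\||\zeta'|\|_{\psi_2}\le C\sqrt\ell$.

We use the following case of Theorem 1 of Chen et al. (2015). If jointly Gaussian vectors $w_l$ are each standard normal and have joint covariance at most $KI$, then for nonnegative measurable functions $\phi_l$,
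$$\mathbb E\prod_l\phi_l(w_l)\le\prod_l\{\mathbb E\phi_l(w_l)^K\}^{1/K}.$$
Apply it given an independent standard normal $g\in\mathbb R^n$, and then use Jensen's inequality:
$$\mathbb Ee^{x^2|\zeta_j|^2/2}=\mathbb Ee^{x\langle\zeta_j,g\rangle}\le\big(\mathbb Ee^{Kx\langle\zeta',g\rangle}\big)^{1/K}=\big(\mathbb Ee^{K^2x^2|\zeta'|^2/2}\big)^{1/K}.$$
Taking $x=c/\sqrt\ell$ proves the claim.

*Step 2: $\||\Delta|\|_{\psi_2}\le C\sqrt\ell$.* The symmetric matrix $E=B^\top\hat B$ has eigenvalues in $[0,1]$. Therefore
$$\Delta^\top\Delta=2(I-E)=-2B^\top\Delta,\qquad|\Delta|^2\le2\,{\rm tr}(I-E^2)=2|P\hat B|^2\le2m.\tag{E.1}$$
Outside an event of probability $e^{-cn}$, the smallest singular value of $\mathsf W$ is at least $c\sqrt n$ (Davidson and Szarek, 2001). In that case, $\hat B^\top w_l=-\hat B^\top\eta(w_l)$ gives
$$|P\hat B|^2\le\frac Cn\sum_{l=1}^m|\eta(w_l)|^2 .$$
The right side has $\psi_1$-norm at most $C\ell$. On the exceptional event we use $|\Delta|^2\le n$, which contributes a bounded $\psi_1$-norm.

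*Step 3: the bounds on $b_j$.* We now work conditionally, as in the statement. Steps 1 and 2 still apply, since they involve only $\mathsf W$. The operator norm of $\Delta$ is at most 2. By Step 2 and by spherical or Gaussian concentration given $\mathsf W$, each of
$$|\Delta e_j|,\qquad|\Delta z|,\qquad|\Delta^\top P\varepsilon_j|$$
has $\psi_2$-norm at most $C\sqrt\ell$.

Given $(\mathsf W,P\varepsilon_j)$, the pair $(Be_j,Bz)$ is rotation invariant within the range of $I-P$, and its law depends only on that subspace. The collection $(\mathsf W,P\varepsilon_j)$ is rotation invariant in $\mathbb R^n$. Since $u_j=Pu_j+\tau_jBe_j$, the pair $(u_j,Bz)$ is rotation invariant in $\mathbb R^n$.

Also $|u_j|\le|Pu_j|+2\sqrt n$, and $Pu_j$ keeps its original law. Lemma 2(ii) therefore gives
$$\||\eta(u_j)|\|_{\psi_2}\le C\sqrt\ell,\qquad\|\langle\eta(u_j),Bz\rangle\|_{\psi_1}\le C\ell .$$

By (C.1) and (E.1),
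$$|b_j|\le|\Delta^\top P\varepsilon_j|+|\Delta e_j|+\sqrt K\{|\eta(u_j)|+|\zeta_j|\},$$
which proves the first bound. Similarly,
$$\begin{aligned}\langle b_j,z\rangle={}&\langle P\varepsilon_j,\Delta z\rangle-\tfrac12\langle\Delta e_j,\Delta z\rangle\\&+\tau_j^{-1}\{\langle\eta(u_j),Bz\rangle+\langle\eta(u_j),\Delta z\rangle-\langle\hat B^\top\zeta_j,z\rangle\}.\end{aligned}$$

Given $(\mathsf W,z)$, the first inner product is centered normal with variance at most $|\Delta z|^2$. The second and fourth are controlled by the Cauchy–Schwarz inequality, and the third was bounded above. In the fifth, $z$ is rotation invariant and independent of $\hat B^\top\zeta_j$, so the term is $|\zeta_j|$ times a variable with bounded $\psi_2$-norm. All five have $\psi_1$-norm at most $C\ell$. $\square$
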